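# Exact limits of one-shot distributed estimation of signal and noise in isotropic Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is governed by two numbers, the noise level and the signal-to-noise ratio. In fields such as genetics they are themselves the object of study. The WONDER algorithm of Dobriban and Sheng estimates them by averaging local maximum likelihood estimators.

We determine how far this step can be improved. We work in the Gaussian random-effects model with $n$ samples and $p$ independent standard Gaussian features, where $p/n\to\gamma\in(0,\infty)$. The first two results concern a fixed number $k\ge2$ of machines of equal size.

**Scalar summaries:** Averaging local maximum likelihood estimators is asymptotically optimal among all protocols with $o(p)$ bits, even interactive ones.

**Two ridge penalties:** We find the smallest asymptotic covariance among all one-shot protocols with $o(p^2)$ bits. It is strictly smaller than that of averaging and strictly larger than that of pooling the data. To attain it, each machine sends two scalars and its ridge estimators at two different penalties.

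**Infinite-worker limit:** When every machine holds a vanishing share of the samples, no one-shot protocol with $o(p^2)$ bits improves on the classical method of moments, even in the constant.

## 1 Introduction

Large studies are often assembled from cohorts that cannot pool their records. Each cohort releases a summary, and an analyst combines the summaries. Much effort goes into designing them, so it is useful to know when no better design exists.

We study this question for the variance components of a high-dimensional linear model. As an example, suppose that several biobanks measure the same trait and the same $p$ genetic markers. We wish to estimate the *heritability*, the share of the variance of the trait that the markers explain. It is a function of the signal-to-noise ratio.

The same problem is the first step of WONDER, the one-shot distributed ridge method of Dobriban and Sheng (2019). Its weights and penalties depend on the variance components. Each machine computes a maximum likelihood estimator (MLE), and the results are averaged. The machines later send their ridge estimators, but these vectors are not used to improve the average. For tuning, consistency is enough. When the components are the target, two questions arise:

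1. What is the best accuracy that any summaries of a given size allow?
2. Which summaries attain it?

We answer both, with exact constants, for Gaussian effects, Gaussian noise and independent standard Gaussian features, with $p$ proportional to $n$. The first three findings assume a fixed number $k\ge2$ of asymptotically equal cohorts.

1. **Averaging is optimal for short messages.** No protocol with $o(p)$ bits improves on the averaged MLE, however many rounds it uses.

2. **One bound covers all subquadratic one-shot protocols.** An explicit estimator using $O(p\log p)$ bits is optimal among all one-shot protocols with $o(p^2)$ bits. It is strictly better than averaging, and strictly worse than pooling.

3. **A second penalty helps.** The optimally tuned ridge estimators that WONDER sends do not carry all the available information. One more ridge estimator per machine, with a larger penalty, recovers the rest.

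4. **The method of moments is the infinite-worker limit.** As $k$ grows, the variance of the averaged estimator of heritability grows linearly in $k$. The optimal one-shot variance stays bounded and converges to that of the moment estimator. So the gain over averaging is unbounded.

We do not treat correlated features, budgets of exact order $p$ or $p^2$, or interactive protocols with more than $o(p)$ bits.

Section 2 sets up the model. Section 3 gives the results for fixed $k$, and Section 4 treats many small machines. Section 5 gives the algorithm and Section 6 some numerical values. All proofs are in Section 7.

### 1.1 Related work

For pooled data, likelihood methods in this regime were analyzed by Jiang et al. (2016) and Dicker and Erdogdu (2017). Moment methods go back to Haseman and Elston (1972). The version that appears here, and its variance for fixed effects, are due to Dicker (2014). Our contribution to that estimator is its optimality under a communication constraint.

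Work that follows WONDER has mostly concerned the regression coefficients. Lecoiu, Mukherjee and Sur (2026) find the best weighted combination of local spectral shrinkage rules. Sending Gram matrices recovers the pooled solution at quadratic cost (see, e.g., Alsulaimawi, 2026).

General lower bounds for distributed estimation, such as those of Duchi et al. (2014) and Braverman et al. (2016), determine rates. They cannot separate our three regimes, which all have rate $n^{-1/2}$. Arjevani and Shamir (2015) show that worst-case one-round quadratic optimization needs $\Omega(p^2)$ bits. Lemma 9 below builds on their idea that a short message says little about a matrix in an unforeseen direction. Bounding the Fisher information of messages and then applying the van Trees inequality follows Barnes, Han and Özgür (2020).

The closest results with exact constants concern multiterminal estimation from i.i.d. pairs (Zhang and Berger, 1988; Amari, 1989; Hadar et al., 2019). Theorem 2 parallels Amari's theory for zero rate. The inequality in Lemma 8 is a form of the Gap-Hamming bound (Chakrabarti and Regev, 2012; Vidick, 2012; Hadar et al., 2019). Our main result, Theorem 3, allows messages much longer than the response vector, and we know of no earlier efficiency bound for variance components in that range. Its proof constructs a dual certificate in the latent variables, in the spirit of Sohn and Wein (2025).

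## 2 Finite sample results

Machine $i=1,\dots,k$ holds $D_i=(X_i,Y_i)$, where
$$Y_i=X_i\beta+\varepsilon_i,\qquad \beta\sim N(0,\sigma^2\alpha^2I_p/p),\qquad \varepsilon_i\sim N(0,\sigma^2I_{n_i}).$$
The $n_i\times p$ matrices $X_i$ have i.i.d. $N(0,1)$ entries, and $\beta$, the $X_i$ and the $\varepsilon_i$ are independent. Symbols without an index denote stacked quantities, and $n=\sum_in_i$. The parameter is
$$\theta=(\log\alpha^2,\ \log\sigma^2),$$
and the heritability is $h=\alpha^2/(1+\alpha^2)$. Put
$$a=\alpha^{-2},\qquad W_i=X_i^\top X_i/p,\qquad b_i=X_i^\top Y_i/p,\qquad \hat\beta_i(\lambda)=(W_i+\lambda)^{-1}b_i .$$
Then $\hat\beta_i:=\hat\beta_i(a)$ is the optimally tuned local ridge estimator.

In an *interactive protocol*, the machines write bits on a public board, whose contents determine who writes next and when to stop. In a *one-shot protocol*, machine $i$ sends a single message $M_i$ that depends only on $D_i$. In both cases at most $B$ bits are sent in total. Randomization is allowed, and the estimator is an arbitrary function of the transcript $\Pi$. Let $I_\Pi(\theta)$ be the Fisher information of $\Pi$.

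Rescaling $Y$ does not change the class of protocols. So we may take $\sigma=1$ when bounding the information at a given point.

**Proposition 1 (The score of a transcript).** *Let $\sigma=1$, and define*
$$Z=\big(a\|\beta\|^2,\ \langle Y,\varepsilon\rangle/p\big)^\top,\qquad g_i=b_i-W_i\beta,\qquad G=\sum_ig_i-a\beta .$$

1. *We have $I_\Pi(\theta)=\frac{p^2}{4}\operatorname{Cov}(\mathbb E[Z\mid\Pi])$. A quadratic form $T$ in $Y$, with square integrable coefficients depending on $X$, satisfies $\partial_\theta\mathbb E_\theta T=\frac p2\operatorname{Cov}(T,Z)$.*
2. *If $V=y+K\beta$, where the vector $y$ and the matrix $K$ are functions of the data $D$, then $\mathbb E[\langle V,G\rangle\mid D]=-\operatorname{tr}K/p$.*

The proof is in Section 7.1. Our strategy is to write $Z$ as a statistic that the center can compute, plus terms that no protocol can predict. Part 2 supplies some of these terms, and the communication constraint supplies the others.

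## 3 Asymptotics for a fixed number of machines

**Assumption 1.** The number $k\ge2$ is fixed, $p/n\to\gamma\in(0,\infty)$, and $n_i/n\to1/k$ for each $i$.

Write $\ell=k-1$ and $\kappa=\lim n_i/p=1/(k\gamma)$. Let $F$ be the limiting spectral distribution of $W_i$, a Marchenko–Pastur law with mean $\kappa$. Let $Q$ be the positive root of $Q=a+\kappa Q/(1+Q)$, and set
$$s=Q-a,\qquad d=\frac{s}{1+Q},\qquad P=a+ks,\qquad c=a+\ell s,$$
$$\zeta_r=\int\Big(\frac{w}{w+a}\Big)^rdF(w),\qquad \nu_r=\int\frac{w\,dF(w)}{(w+a)^r(w+c)} .$$
In this notation the optimally weighted WONDER estimator is $\hat\beta_{\rm dist}=(Q/P)\sum_i\hat\beta_i$.

We call a positive definite matrix function $\mathcal I(\theta)$ an *information bound* for a class of protocols if every sequence of protocols in the class has the following two properties. First, for all $\theta$ and all $v\in\mathbb R^2$,
$$\limsup\ v^\top I_\Pi(\theta)v/n\le v^\top\mathcal I(\theta)v. \tag{1}$$
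Second, for all estimators, all $v$ and all nonempty open sets $U\subset\mathbb R^2$,
$$\liminf\ \sup_{\theta\in U}\ n\,\mathbb E_\theta\big(v^\top(\hat\theta-\theta)\big)^2\ \ge\ \sup_{\theta\in U}\ v^\top\mathcal I(\theta)^{-1}v. \tag{2}$$

For upper bounds we fix an arbitrary compact rectangle $\Theta$ of parameters, known to the machines. An estimator *attains* the bound if $n\,\mathbb E_\theta(\hat\theta-\theta)(\hat\theta-\theta)^\top\to\mathcal I(\theta)^{-1}$, uniformly on compact subsets of the interior of $\Theta$.

**Theorem 2 (Sublinear communication, any number of rounds).** *Under Assumption 1,*
$$\mathcal I_{\rm sc}=\frac{\gamma k}{2(1+\ell\zeta_2)}\begin{pmatrix}\zeta_2&\zeta_1\\ \zeta_1&\kappa+\ell(\kappa\zeta_2-\zeta_1^2)\end{pmatrix}$$
*is an information bound for interactive protocols with $B=o(p)$. It is attained by a one-shot estimator with $B=O(\log p)$. For $\theta$ interior to $\Theta$, the average of the local MLEs over $\Theta$ differs from this estimator by $o_P(n^{-1/2})$.*

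The proof is in Section 7.3. The same formula with $k=1$ gives the usual information $\mathcal I_{\rm full}$ of the pooled data.

For longer messages we need four statistics, $T=(q,m,x_0,x_1)^\top$:
$$q=\sum_i\|\hat\beta_i\|^2,\qquad m=\sum_im_i,\qquad m_i=\|Y_i\|^2/p-\langle b_i,\hat\beta_i\rangle,$$
$$x_0=P\sum_i\big\langle\hat\beta_i(c),\ \hat\beta_{\rm dist}-\hat\beta_i\big\rangle,\qquad x_1=P\sum_i\Big\langle\frac{\hat\beta_i-\hat\beta_i(c)}{c-a},\ \hat\beta_{\rm dist}-\hat\beta_i\Big\rangle .$$
The first two are sums of local scores, up to scaling and centering. The last two measure how each machine disagrees with the combined estimator. Put
$$A_1=1+\ell Q\nu_1,\qquad A_2=1+\ell\nu_0+\ell(2d-Q)\nu_1,$$
$$\mathcal A=\begin{pmatrix}P&0&A_1\\0&1&-\ell\nu_0\\kd&0&A_2\end{pmatrix},\quad \mathcal C=\begin{pmatrix}Q&0&0&Q\\0&1&-1&0\\d&0&1&2d-Q\end{pmatrix},\quad \mathcal D=k\begin{pmatrix}\zeta_2/a&\zeta_1/a\\ \zeta_1&\kappa\\ \ell s\nu_1&0\\ \ell s\nu_2&0\end{pmatrix}.$$

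**Theorem 3 (Subquadratic communication, one round).** *Under Assumption 1, the matrix $\mathcal A$ is invertible. Define*
$$\Lambda_{\rm vec}=\begin{pmatrix}a&0&0\\0&1&0\end{pmatrix}\mathcal A^{-1}\mathcal C,\qquad \mathcal I_{\rm vec}=\frac\gamma2\,\Lambda_{\rm vec}\mathcal D .$$
*Then $\mathcal I_{\rm vec}$ is symmetric and is an information bound for one-shot protocols with $B=o(p^2)$. Algorithm 1 attains it with $B=O(p\log p)$.*

The proof is in Section 7.4. The theorem places no restriction on the form of the messages. They may contain sketches, eigenvectors, or $p^{0.99}$ different local estimators at logarithmic precision. None of this improves on two ridge estimators.

### 3.1 Properties of the information bounds

We write $\prec$ when the difference of two matrices is positive definite.

**Proposition 4 (Strict gaps, and the role of the second penalty).** *Under Assumption 1, the following hold at every $\theta$.*

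1. ***The regimes are distinct:*** *$0\prec\mathcal I_{\rm sc}\prec\mathcal I_{\rm vec}\prec\mathcal I_{\rm full}$.*
2. ***The WONDER vectors are not sufficient:*** *There is a $v$ for which (1) is strict, with $\mathcal I=\mathcal I_{\rm vec}$, for all one-shot protocols with $B=o(p^2)$ in which $M_i$ depends on $D_i$ only through $(\hat\beta_i(a),X_iX_i^\top,Y_i)$.*

The proof is in Section 7.5. The pair $(X_iX_i^\top,Y_i)$ determines the whole local likelihood, so part 2 allows the local MLEs to be sent as well.

The second penalty has a simple interpretation. The prior contributes precision $a$, and the ridge estimator of each other machine contributes $s$. The total $c=a+\ell s$ is what expectation propagation calls the cavity precision (Minka, 2001). With a second round, machine $i$ could update its estimate to
$$\hat\beta_i+P(W_i+c)^{-1}(\hat\beta_{\rm dist}-\hat\beta_i).$$
The center cannot form this vector. But the score requires only its inner products with $b_i$ and $\hat\beta_i$, and these can be computed from $\hat\beta_i(c)$.

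## 4 Special case: many small machines

The formulas simplify when the cohorts are small. Consider the moment estimator
$$\hat h=\frac1n\Big(\frac{\|X^\top Y\|^2}{\|Y\|^2}-p\Big),\qquad \hat\sigma^2=(1-\hat h)\frac{\|Y\|^2}{n}. \tag{3}$$
We convert it to an estimate of $\theta$, and use a fixed point of $\Theta$ if the result is undefined or outside $\Theta$. It needs only $X_i^\top Y_i$ and $\|Y_i\|^2$ from each machine.

**Theorem 5 (Infinite-worker limit).** *Let $p/n\to\gamma\in(0,\infty)$. Let the number and the sizes of the machines be arbitrary, subject to $\max_in_i/n\to0$.*

1. ***Lower bound:*** *One-shot protocols with $B=o(p^2)$ have the information bound $\mathcal V^{-1}$, where*
$$\mathcal V=\frac{2}{h^2(1-h)^2}\begin{pmatrix}\gamma+2h-h^2+h^2(1-h)^2/\gamma&-h(\gamma+h)\\-h(\gamma+h)&h^2(\gamma+1-2h+2h^2)\end{pmatrix}.$$
2. ***Attainment:*** *The estimator (3) attains this bound with $O(kp\log p)$ bits. It belongs to the class when $k=o(p/\log p)$.*
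3. ***Short messages lose the rate:*** *For interactive protocols with $B=o(p)$, we have $\sup_{\theta\in U}n\,\mathbb E_\theta(\hat\theta_1-\theta_1)^2\to\infty$ for every nonempty open $U$.*

The proof is in Section 7.6. Since $dh/d\theta_1=h(1-h)$, the optimal asymptotic variance for heritability is
$$2(\gamma+2h-h^2)+2h^2(1-h)^2/\gamma .$$
This tends to $2(1+\gamma)$ as $h\to1$. For $\gamma<1$, the pooled variance is asymptotic to $2(1-h)^2/(\gamma(1-\gamma))$, which tends to zero. So the unavoidable loss relative to pooling can be arbitrarily large.

## 5 An algorithm with two ridge penalties

The penalties $a$ and $c$ are unknown, but each machine can estimate them alone. Below, $c(\cdot)$ denotes $c$ as a function of $a$.

**Algorithm 1.**

*On machine $i$:*

1. Estimate $a$ by applying (3) to the local data. Round the result to a grid of mesh $p^{-1/4}$ within the range allowed by $\Theta$, and call it $a_i$.
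2. Send $a_i$, the vectors $\hat\beta_i(a_i)$ and $\hat\beta_i(c(a_i))$, and the scalar $m_i$ computed at penalty $a_i$. Clip the vector entries and $m_i$ to $[-p,p]$ and round them to precision $p^{-3}$.

*At the center:*

3. Form $\Lambda_{\rm vec}T$ from the messages, evaluating all scalar coefficients at $a_1$.
4. With the $a_i$ regarded as constants and rounding ignored, this statistic has mean $\Gamma\,(\sigma^2\alpha^2,\sigma^2)^\top$ for a known $2\times2$ matrix $\Gamma$. Estimate $(\sigma^2\alpha^2,\sigma^2)^\top$ by $\Gamma^{-1}\Lambda_{\rm vec}T$.
5. Return the corresponding $\theta$, or a fixed point of $\Theta$ if it is undefined or outside $\Theta$.

The estimator in Theorem 2 is the same, with $\Lambda_{\rm vec}$ replaced by
$$\Lambda_{\rm sc}=\frac1{1+\ell\zeta_2}\begin{pmatrix}a&0&0&0\\-a\ell\zeta_1&1+\ell\zeta_2&0&0\end{pmatrix}.$$
For it, machine $i$ sends only $a_i$, $\|\hat\beta_i(a_i)\|^2$ and $m_i$.

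## 6 Numerical values

The table shows the optimal asymptotic variance $h^2(1-h)^2(\mathcal I^{-1})_{11}$ for heritability, at $\gamma=1/2$ and $h=2/3$. The entries are evaluations of the formulas, not simulations.

| Machines | $o(p)$ bits | One shot, $o(p^2)$ bits | Pooled data |
|---|---|---|---|
| $k=2$ | 1.28 | 0.83 | 0.69 |
| $k=10$ | 8.64 | 1.86 | 0.69 |
| $k\to\infty$ | $\infty$ | 2.98 | 0.69 |

## 7 Appendix

We take $\sigma=1$ at the true parameter. Revealing the coins of a protocol can only increase its information, so in lower bounds we consider deterministic protocols. All estimates remain valid when $\theta$ is replaced by a convergent sequence, which gives the stated uniformity.

### 7.1 Proof of Proposition 1

If $\beta$ is observed, the score for $\theta_1$ is $\frac p2(a\|\beta\|^2-1)$. The score of $D$ for $\theta_2$ is $\frac12(Y^\top\Sigma_Y^{-1}Y-n)$, where $\Sigma_Y=I+\alpha^2XX^\top/p$. Since $\mathbb E[\varepsilon\mid D]=\Sigma_Y^{-1}Y$, the score of $D$ is $\frac p2(\mathbb E[Z\mid D]-\mathbb EZ)$. The score of $\Pi$ is its conditional expectation given $\Pi$. This gives part 1.

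Let $W=\sum_iW_i$ and $\beta_*=(W+a)^{-1}\sum_ib_i$. Given $D$, we have $\beta\sim N(\beta_*,(W+a)^{-1}/p)$ and $G=(W+a)(\beta_*-\beta)$. This gives part 2. ∎

### 7.2 A calculus of unpredictable terms

**Marchenko–Pastur identities.** The Marchenko–Pastur equation states that $\int(w+a)^{-1}dF=1/Q$. Together with its derivative in $a$, it gives
$$\zeta_1=\frac sQ=\frac\kappa{1+Q},\qquad \int\frac{dF}{(w+a)^2}=\frac1{Q(Q-d)},\qquad \kappa\zeta_2-\zeta_1^2=\frac{\zeta_1^3Q^2}{1+Q-\zeta_1}>0. \tag{4}$$
The equation can also be written as $a=\kappa/\zeta_1+\zeta_1-1-\kappa$. The same holds with $(c,\nu_0)$ in place of $(a,\zeta_1)$. Subtracting, and using $\zeta_1-\nu_0=(c-a)\nu_1$, gives
$$\nu_0=(1+Q-\nu_0)\nu_1. \tag{5}$$

**Moments.** Call a function *admissible* if it is a polynomial in $w$ and finitely many functions $(w+\lambda)^{-1}$ with $\lambda>0$. A *local vector at machine $i$* is $z=f_1(W_i)b_i+f_2(W_i)\beta$ with $f_1,f_2$ admissible. Put $\mu(z)=\int(wf_1+f_2)\,dF$. In particular $\mu(g_i)=0$.

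**Lemma 6.** *Norms of local vectors have bounded moments of all orders. Moreover:*

1. *Inner products of local vectors, their derivatives in the penalties, and $\|Y_i\|^2/p$ have centered $L^r$ norm $O(p^{-1/2})$ for every $r<\infty$.*
2. *$\operatorname{Var}(p^{-1}\operatorname{tr}f(W_i))=O(p^{-2})$ for admissible $f$.*
3. *$\mathbb E[z\mid\beta]=\mu_p\beta$ for a constant $\mu_p\to\mu(z)$, and $\operatorname{Cov}(z\mid\beta)\preceq C(1+\|\beta\|^2)I/p$.*

*Proof.* The variables $\|X\|_{\rm op}/\sqrt p$, $\|\beta\|$ and $\|\varepsilon\|/\sqrt p$ have bounded moments. Take gradients with respect to the standard Gaussian vector $(X,\sqrt{pa}\,\beta,\varepsilon)$. Their norms are at most a polynomial in these three variables, times $p^{-1/2}$ in part 1 and times $p^{-1}$ in part 2. The Gaussian Poincaré inequality $\|\Phi-\mathbb E\Phi\|_r\le C_r\|\nabla\Phi\|_r$ proves both parts.

Applied given $\beta$ to $\langle y,z\rangle$, for unit vectors $y$, it gives the covariance bound. The formula for the mean holds because $\mathbb Ef(W_i)$ is a multiple of the identity. ∎

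Now hold the penalties fixed, and let the data have general parameters $\sigma^2$ and $\tau=\sigma^2\alpha^2$. For $i\ne j$,
$$\mathbb E\langle f(W_i)b_i,b_i\rangle\to\int f\,(\tau w^2+\sigma^2w)\,dF,\qquad \mathbb E\langle f_1(W_i)b_i,f_2(W_j)b_j\rangle\to\tau\int wf_1\,dF\int wf_2\,dF .$$
It follows that
$$\frac{\mathbb Eq}{k}\to\tau\zeta_2+\sigma^2\frac{\zeta_1-\zeta_2}{a},\qquad \frac{\mathbb Em}k\to a\tau\zeta_1+\sigma^2(\kappa-\zeta_1),\qquad \frac{\mathbb Ex_r}k\to\ell s(a\tau-\sigma^2)\nu_{r+1}.$$
The means are exactly linear in $(\tau,\sigma^2)$. Hence $\partial_\theta\mathbb E_\theta T\to\mathcal D$ at the true parameter.

**The reduction.** Fix one of the two classes of protocols. Write $S\equiv S'$ if
$$\operatorname{Var}\big(\mathbb E[S-S'\mid\Pi]\big)=o(1/p)$$
for every sequence of protocols in the class. This relation respects linear combinations. It ignores constants and terms of variance $o(1/p)$. By Lemma 6, a convergent coefficient of an inner product may be replaced by its limit. By Proposition 1 and Lemma 6,
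$$\langle V,G\rangle\equiv0\quad\text{for every local vector }V. \tag{6}$$

Call a statistic *computable* if some sequence of protocols in the class approximates it with $L^2$ error $o(p^{-1/2})$. These protocols may depend on the true $\theta$. By rounding, $q$ and $m$ are computable in both classes, and all of $T$ is computable in the one-shot class.

**Lemma 7.** *Let $\Lambda$ be a $2\times4$ matrix, continuous in $a$. Suppose that, at every $\theta$, the statistic $\Lambda T$ is computable and $Z\equiv\Lambda T$. Put $\mathcal I=\frac\gamma2\Lambda\mathcal D$. Then*
$$\operatorname{Cov}(Z-\Lambda T,\,S)=o(1/p)\quad\text{for every computable $S$ of variance }O(1/p), \tag{7}$$
$$\tfrac{\gamma p}4\operatorname{Cov}(\Lambda T)\to\mathcal I. \tag{8}$$
*If $\mathcal I$ is invertible, it is an information bound, and Algorithm 1 with the matrix $\Lambda$ attains it.*

*Proof.* Take a protocol that computes $S$. Replace $S$ by its approximation and condition on $\Pi$. Cauchy–Schwarz then gives (7). Therefore
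$$\operatorname{Cov}(\Lambda T)=\operatorname{Cov}(\Lambda T,Z)+o(1/p)=\tfrac2p\big(\Lambda\mathcal D+o(1)\big)$$
by Proposition 1, which is (8). For any protocol in the class,
$$\operatorname{Var}\mathbb E[v^\top Z\mid\Pi]=\operatorname{Var}\mathbb E[v^\top\Lambda T\mid\Pi]+o(1/p)\le\operatorname{Var}(v^\top\Lambda T)+o(1/p).$$
This proves (1).

For (2), fix $v\neq0$ and $\theta_0\in U$, and put $y=\mathcal I(\theta_0)^{-1}v$. Place a smooth prior $\pi$, with finite Fisher information $I(\pi)$, on a short segment $\{\theta_0+ty\}\subset U$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $v^\top\theta$ is at least
$$\frac{(v^\top y)^2}{\int y^\top I_\Pi\,y\,d\pi+I(\pi)}.$$
The matrices $I_\Pi/n$ are uniformly bounded, because the information per sample of the pooled data is. Apply (1) and the reverse Fatou lemma, and then shrink the segment. This proves (2).

For attainment, the pilot estimator (3) has error $O(p^{-1/2})$ in every $L^r$, by the representation in Section 7.6. So with probability $1-O(p^{-2})$, the vector $(a_1,\dots,a_k)$ lies in a deterministic set of bounded cardinality whose elements tend to $(a,\dots,a)$.

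For each element of this set, the centered statistic of step 3 differs from $\Lambda(T-\mathbb ET)$ by $o(p^{-1/2})$ in $L^2$, by Lemma 6. Step 4 centers it exactly, and $\Gamma$ has an invertible limit because $\Lambda\mathcal D$ is invertible. The delta method, with the fourth moment bound and the boundedness of $\Theta$, gives
$$\hat\theta-\theta=(\Lambda\mathcal D)^{-1}\Lambda(T-\mathbb ET)+o_{L^2}(p^{-1/2}). \tag{9}$$
The leading term is the same for all elements, and the exceptional event contributes $O(p^{-2})$ to the risk. So (9) holds for the algorithm itself, and (8) gives attainment. ∎

From now on, put
$$e_i=\beta-\hat\beta_i,\qquad u=\|\beta\|^2,\qquad L_0=\sum_i\langle b_i,e_i\rangle,\qquad L_1=\sum_i\langle\hat\beta_i,e_i\rangle .$$
Given $D_i$, we have $e_i\sim N(0,(W_i+a)^{-1}/p)$. Directly from the definitions,
$$Z=(au,\ m-L_0)^\top,\qquad G=-(W_i+a)e_i+\sum_{j\ne i}g_j. \tag{10}$$

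### 7.3 Proof of Theorem 2

**Lemma 8.** *For interactive protocols with $B=o(p)$, a local vector $z$ at machine $i$ satisfies $\langle z,g_j\rangle\equiv\mu(z)\langle\beta,g_j\rangle$ for $j\ne i$.*

*Proof.* Given $\beta$, the vectors $z-\mu_p\beta$ and $g_j$ are independent and centered. By Lemma 6, the product of their components along $\beta$ has second moment $O(p^{-2})$.

Their components in $\beta^\perp$ have independent uniform directions. These are independent of the lengths, which converge to constants in $L^4$. Multiply the directions by independent $\chi_{p-1}$ variables to obtain independent standard Gaussian vectors $V_1,V_2$ in $\beta^\perp$. Then, for a constant $C$,
$$\langle z-\mu_p\beta,g_j\rangle=C\langle V_1,V_2\rangle/p+o_{L^2}(p^{-1/2}).$$

The inputs that produce a given transcript form a product set. So $V_1$ and $V_2$ remain independent given $(\beta,\Pi)$. Let $\Sigma_1,\Sigma_2$ be their conditional covariances on $\beta^\perp$. Since $x\ge1+\log x$,
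$$\operatorname{Var}(\langle V_1,V_2\rangle\mid\beta,\Pi)\ge\operatorname{tr}\Sigma_1\Sigma_2\ge p-1+\log\det\Sigma_1+\log\det\Sigma_2 .$$
The Gaussian law maximizes entropy for a given covariance. Hence $\mathbb E\log\det\Sigma_r\ge-2I(V_r;\Pi\mid\beta)\ge-2B$, where $I(\cdot\,;\cdot)$ is mutual information.

The total variance of $\langle V_1,V_2\rangle$ is $p-1$. So its conditional mean has variance at most $4B=o(p)$. ∎

Let $V_i$ be local vectors defined by the same functions on each machine, with common value $\mu$ of $\mu(V_i)$. By (6), (10) and Lemma 8,
$$\sum_i\langle V_i,(W_i+a)e_i\rangle\equiv\ell\mu\Big\langle\beta,\sum_jg_j\Big\rangle\equiv\ell\mu\,au .$$
The last step is (6) with $V=\beta$. We make two choices.

- For $V_i=(W_i+a)^{-1}(\beta+\hat\beta_i)$, the left side is $ku-q$ and $a\mu=1-\zeta_2$. Hence $(1+\ell\zeta_2)u\equiv q$.
- For $V_i=\hat\beta_i$, we get $L_0\equiv\ell\zeta_1au$.

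Thus $Z\equiv\Lambda_{\rm sc}T$, and multiplication gives $\frac\gamma2\Lambda_{\rm sc}\mathcal D=\mathcal I_{\rm sc}$. Its determinant is a positive multiple of $\kappa\zeta_2-\zeta_1^2>0$. Lemma 7 gives the bound and its attainment.

It remains to treat the averaged MLE. Let $\mathcal D_0$ consist of the first two rows of $\mathcal D$. The leading term of (9) is $\mathcal D_0^{-1}(q-\mathbb Eq,\,m-\mathbb Em)^\top$.

The local log-likelihood divided by $p$ converges in probability, with its derivatives, uniformly on $\Theta$. The limit is uniquely maximized at $\theta$, because the support of $F$ contains an interval. Its negative Hessian there is $\operatorname{diag}(a,1)\mathcal D_0/(2k)$. By Section 7.1 and Lemma 6, the local score is the centered version of $\frac p2(a\|\hat\beta_i\|^2,m_i)^\top$, up to $O_P(1)$. Expanding the likelihood equations and averaging over $i$ gives the same leading term. ∎

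### 7.4 Proof of Theorem 3

Call an admissible $f$ *balanced* if $\int f(w)(w+a)^{-1}dF=0$. Equivalently, $f(W_i)e_i$ is asymptotically orthogonal to $e_i$. By (4), the functions
$$w-s\qquad\text{and}\qquad 1-\frac{Q-d}{w+a}$$
are balanced.

**Lemma 9.** *Consider one-shot protocols with $B=o(p^2)$. Let $\xi=f(W_i)e_i$ with $f$ balanced. Then $\mathbb E\big\|\mathbb E[\xi\mid\beta,M_i]\big\|\to0$. Consequently, every local vector $z$ at a machine $j\ne i$ satisfies*
$$\langle z,\xi\rangle\equiv\mu(z)\langle\beta,\xi\rangle. \tag{11}$$

*Proof.* Choose integers $N\ge1$ with $N/p\to0$ and $B/(pN)\to0$. Let $(X^0,Y^0)$ be a copy of $D_i$, with associated quantities $W^0$ and $\hat\beta^0$. Given this copy, draw $e^1,\dots,e^{N+1}$ independently from $N(0,(W^0+a)^{-1}/p)$, and put $\xi^t=f(W^0)e^t$. Let $\mathcal G$ be the $\sigma$-field of all these variables.

Let $O$ be an independent Haar orthogonal matrix, and let $M$ be the message sent on the data $(X^0O^\top,Y^0)$. By rotation invariance, for each $t$,
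$$\big(M,\ O(\hat\beta^0+e^t),\ O\xi^t\big)\ \overset{d}{=}\ (M_i,\beta,\xi).$$

Define subspaces recursively, starting from $K_1=\operatorname{span}(\hat\beta^0)$. Put $E_t=K_t+\operatorname{span}(e^t)$. Write
$$\xi^t=\operatorname{proj}_{E_t}\xi^t+\rho_t\eta_t,$$
where $\eta_t\perp E_t$ is a unit vector and $0\le\rho_t\le\|\xi^t\|$. Then put $K_{t+1}=E_t+\operatorname{span}(\eta_t)$. Let $\mathcal F_t$ be generated by $\mathcal G$ and the restriction of $O$ to $E_t$. The vector $O(\hat\beta^0+e^t)$ is $\mathcal F_t$-measurable. By Jensen's inequality and Cauchy–Schwarz, for every $t\le N$,
$$\mathbb E\big\|\mathbb E[\xi\mid\beta,M_i]\big\|\le\mathbb E\|\operatorname{proj}_{E_t}\xi^t\|+C\Big(\mathbb E\big\|\mathbb E[O\eta_t\mid\mathcal F_t,M]\big\|^2\Big)^{1/2}. \tag{12}$$

*The first term.* The space $K_t$ has dimension at most $2N$ and is independent of $e^t$ given $(X^0,Y^0)$. So the projections of $e^t$ and $\xi^t$ on $K_t$ have mean square $O(N/p)$. The component of $\xi^t$ in the remaining direction of $E_t$ is
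$$\frac{\langle\xi^t,\ e^t-\operatorname{proj}_{K_t}e^t\rangle}{\|e^t-\operatorname{proj}_{K_t}e^t\|}.$$
It tends to zero in probability, because $\|e^t\|^2\to1/Q$ and, by balance, $\langle\xi^t,e^t\rangle\to0$. It is also bounded in absolute value by $\|\xi^t\|$. So the first term of (12) tends to zero, uniformly in $t\le N$.

*The second term.* Given $\mathcal F_t$, the vector $O\eta_t$ is uniform on the unit sphere of a space of dimension at least $p/2$. A uniform unit vector $\omega$ in $\mathbb R^r$ satisfies $\mathbb E\exp\langle y,\omega\rangle\le\exp(\|y\|^2/2r)$. By the variational formula for relative entropy, any law at relative entropy $H$ from it has a mean of squared norm at most $2H/r$. Hence
$$\mathbb E\big\|\mathbb E[O\eta_t\mid\mathcal F_t,M]\big\|^2\le\frac4p\,I(M;O\eta_t\mid\mathcal F_t).$$
The vector $O\eta_t$ is $\mathcal F_{t+1}$-measurable. By the chain rule, these mutual informations sum to at most the entropy of $M$, which is at most $B$. For some $t\le N$ the right side is therefore at most $4B/(pN)\to0$. This proves the first claim.

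For (11), put $\bar\xi=\mathbb E[\xi\mid\beta,M_i]$. Condition on $\beta$, on $M_i$ and on all data outside machine $i$. These determine the transcript. The conditional mean of $\langle z-\mu_p\beta,\xi\rangle$ is $\langle z-\mu_p\beta,\bar\xi\rangle$.

Because the protocol is one-shot, $\bar\xi$ and $z$ are independent given $\beta$. By Lemma 6,
$$\mathbb E\langle z-\mu_p\beta,\bar\xi\rangle^2\le\frac Cp\,\mathbb E\big[(1+\|\beta\|^2)\|\bar\xi\|^2\big]=o(1/p),$$
since $\bar\xi\to0$ in probability and has bounded moments. ∎

Put $\xi_i=(W_i-s)e_i$ and $\Omega=\sum_i\langle\beta,\xi_i\rangle$. Since $b_j=(W_j+a)\hat\beta_j$, we have $g_j=Q\hat\beta_j-s\beta-\xi_j$. This gives two expressions for $G$:
$$G=P(\hat\beta_{\rm dist}-\beta)-\sum_j\xi_j=-(W_i+c)e_i+P(\hat\beta_{\rm dist}-\hat\beta_i)-\sum_{j\ne i}\xi_j. \tag{13}$$
We apply (6) to three kinds of local vectors.

**Step 1.** Take $V=(W_i+c)^{-1}(W_i+a)^{-r}b_i$ for $r=0,1$. Then $\mu(V)=\nu_r$. Use the second expression in (13), apply (11) to each $\xi_j$, and sum over $i$. We obtain
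$$L_r\equiv x_r-\ell\nu_r\Omega,\qquad r=0,1. \tag{14}$$

**Step 2.** Take $V=\beta$. The first expression in (13) gives
$$Pu+\Omega\equiv Q(q+L_1). \tag{15}$$

**Step 3.** Take $V=e_i-(Q-d)(W_i+a)^{-1}e_i$. This vector is of the form covered by Lemma 9, and $\mu(g_j)=0$. So $\langle V,g_j\rangle\equiv0$ for $j\ne i$. By (6) and (10),
$$\langle e_i,(W_i+a)e_i\rangle\equiv(Q-d)\|e_i\|^2,\qquad\text{that is,}\qquad\langle e_i,\xi_i\rangle\equiv-d\|e_i\|^2 .$$
We also have the exact identities
$$\sum_i\langle\hat\beta_i,\xi_i\rangle=L_0-QL_1,\qquad\sum_i\|e_i\|^2=ku-q-2L_1 .$$
Writing $\beta=\hat\beta_i+e_i$ in the definition of $\Omega$, we get
$$kd\,u+\Omega\equiv dq+L_0+(2d-Q)L_1. \tag{16}$$

**Step 4.** Substitute (14) into (15), into $Z_2=m-L_0$, and into (16). The result is
$$\mathcal A\,(u,Z_2,\Omega)^\top\equiv\mathcal CT .$$
We check that $\mathcal A$ is invertible. By (5), $A_2=1+\ell\nu_1(1-\nu_0+2d)$. Since $kdQ=P-a-kd$,
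$$\det\mathcal A=PA_2-kdA_1=(P-kd)+\ell\nu_1\,(a+kd+2dP-P\nu_0).$$
Now $\nu_0\le\zeta_1=d+d/Q$ and $P\le kQ$, so $P\nu_0\le dP+kd$. Also $P>kd$. Hence $\det\mathcal A>0$, and $Z\equiv\Lambda_{\rm vec}T$.

By (7) and (8), applied in both classes,
$$\mathcal I_{\rm vec}-\mathcal I_{\rm sc}=\lim\frac{\gamma p}4\operatorname{Cov}(\Lambda_{\rm vec}T-\Lambda_{\rm sc}T)\succeq0. \tag{17}$$
So $\mathcal I_{\rm vec}$ is positive definite, and Lemma 7 completes the proof. ∎

### 7.5 Proof of Proposition 4

For $v\in\mathbb R^2$, write $v^\top\Lambda_{\rm vec}=t^\top\mathcal C$, where $t^\top\mathcal A=(av_1,v_2,0)$. In $v^\top\Lambda_{\rm vec}T$, the coefficient of $m$ is $t_2=v_2$. The coefficients of $x_0$ and $x_1$ are
$$y_0=t_3-t_2,\qquad y_1=Qt_1+(2d-Q)t_3 .$$
If both vanish, the equation $A_1t_1-\ell\nu_0t_2+A_2t_3=0$ reduces to $2(1-d/Q)t_3=0$, and so $t=0$. Thus the map $v\mapsto(y_0,y_1)$ is invertible.

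Given $X$, the vector $Y$ is Gaussian with covariance at least $I$. So for a symmetric matrix $H$ depending on $X$,
$$\operatorname{Var}(Y^\top HY/p\mid X)\ge2\|H\|_F^2/p^2. \tag{18}$$

**The first gap.** Let $v\ne0$ and write $v^\top(\Lambda_{\rm vec}-\Lambda_{\rm sc})T=Y^\top HY/p$. The function $f(w)=(y_0+y_1/(w+a))/(w+c)$ is nonzero. The block of $H$ for machines 1 and 2 is
$$H_{12}=\frac Q{2p}X_1\big[f(W_1)(W_2+a)^{-1}+(W_1+a)^{-1}f(W_2)\big]X_2^\top .$$
By independence and rotation invariance,
$$\frac1p\mathbb E\|H_{12}\|_F^2\to\frac{Q^2}4\iint ww'\Big(\frac{f(w)}{w'+a}+\frac{f(w')}{w+a}\Big)^2dF(w)\,dF(w')>0 .$$
Now (17) and (18) give $\mathcal I_{\rm sc}\prec\mathcal I_{\rm vec}$.

**The second gap.** By (7),
$$v^\top(\mathcal I_{\rm full}-\mathcal I_{\rm vec})v=\lim\frac{\gamma p}4\operatorname{Var}\big(v^\top\mathbb E[Z\mid D]-v^\top\Lambda_{\rm vec}T\big).$$
Up to a function of $X$, the variable on the right is a quadratic form $Y^\top HY/p$. The terms in $\|Y\|^2$ cancel, and the first diagonal block is
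$$H_{11}=\frac1pX_1\big[av_1(W+a)^{-2}-v_2(W+a)^{-1}-f_0(W_1)\big]X_1^\top,$$
where $f_0$ is rational with poles only at $-a$ and $-c$.

Let $Q_*(\lambda)$ be the positive root of $Q_*=\lambda+k\kappa Q_*/(1+Q_*)$, and put $c_*(\lambda)=\lambda+\ell\kappa Q_*/(1+Q_*)$. We use the deterministic equivalent for a fixed positive semidefinite matrix plus a sample covariance matrix (Rubio and Mestre, 2011, Theorem 1), given $X_1$. For $\lambda>0$ and matrices $K$ of bounded operator norm that depend only on $X_1$, it states that
$$p^{-1}\operatorname{tr}K\big[(W+\lambda)^{-1}-(W_1+c_*(\lambda))^{-1}\big]\to0$$
in probability. Second derivatives in $\lambda$ are locally bounded, so this limit may be differentiated. Define
$$\varphi(w)=\frac{av_1c_*'(a)}{(w+c_*(a))^2}-\frac{v_2}{w+c_*(a)}-f_0(w).$$
Since $Q_*(a)>Q$, we have $c_*(a)>c>a$. Also $c_*'(a)>0$. So $\varphi\ne0$ when $v\ne0$, and
$$p^{-2}\operatorname{tr}\big[H_{11}X_1\varphi(W_1)X_1^\top\big]\to\int w^2\varphi^2\,dF>0 .$$
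By Cauchy–Schwarz, $\liminf\mathbb E\|H_{11}\|_F^2/p>0$. Now (18) gives $\mathcal I_{\rm vec}\prec\mathcal I_{\rm full}$.

**Part 2.** Choose $v$ with $(y_0,y_1)=(1,0)$, and put $S=v^\top\Lambda_{\rm vec}T$. Apply to the rows of $X_1$ the orthogonal map that fixes $\operatorname{span}(\beta,\hat\beta_1)$ and negates its orthogonal complement. This preserves the joint law and all the messages. It changes $S$ into $S'$, where
$$S-S'=2Q\Big\langle z^\perp,\sum_{j\ne1}\hat\beta_j\Big\rangle$$
and $z^\perp$ is the part of $\hat\beta_1(c)$ orthogonal to that span.

The noise $\varepsilon_1$ makes the limiting Gram matrix of $\beta$, $\hat\beta_1(a)$ and $\hat\beta_1(c)$ nonsingular. So $\|z^\perp\|$ has a positive limit. Given $(\beta,D_1)$, the noise on the other machines gives $\sum_{j\ne1}\hat\beta_j$ a covariance at least a positive constant times $I/p$. Hence $\liminf p\,\mathbb E(S-S')^2>0$. Finally,
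$$\operatorname{Var}\mathbb E[S\mid\Pi]\le\operatorname{Var}\frac{S+S'}2=\operatorname{Var}S-\frac14\mathbb E(S-S')^2 .$$
Since $v^\top Z\equiv S$, the claim follows from (8). ∎

### 7.6 Proof of Theorem 5

**Lower bounds.** For any fixed $K$, the machines can be merged into $K$ groups whose shares of the data tend to $1/K$. A protocol for the machines is also a protocol of the same kind for the groups. So Theorems 2 and 3 apply for every $K$. It suffices to let $k\to\infty$ in their formulas.

Put $\delta=1/\gamma$. The probability measure $w\,dF/\kappa$ is supported on $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$, which shrinks to the point $1$. Since $h=1/(1+a)$,
$$Q\to a,\qquad k\zeta_r\to\delta h^r,\qquad ks\to\delta ah,\qquad kd\to\delta ah^2,\qquad k\nu_r\to\delta h^r/R,$$
where $R=1+a(1+\delta h)$ is the limit of $1+P$. By (4),
$$(\mathcal I_{\rm sc}^{-1})_{11}=2\kappa\Big(\ell+\frac\kappa{\kappa\zeta_2-\zeta_1^2}\Big)\sim\frac{2k\gamma}{h^2(1-h)^2}.$$
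This proves part 3.

Let $\Delta=\det\mathcal A$. The entries of $J=\Lambda_{\rm vec}\mathcal D$ are
$$J_{11}=\frac k\Delta\Big[(QA_2-dA_1)\zeta_2+a\ell s\big((QA_2+(Q-2d)A_1)\nu_2-A_1\nu_1\big)\Big],$$
$$J_{12}=\frac{k\zeta_1(QA_2-dA_1)}\Delta,\qquad J_{22}=k\kappa-\frac{k\ell^2d\nu_0\zeta_1}\Delta .$$
Put $N_0=1+\delta(2h-h^2)+\delta^2h^2(1-2h+2h^2)$. The limits above give
$$RA_2\to\frac{1+\delta h}h,\qquad(1-h)A_2-hA_1\to1-2h,\qquad R\Delta\to\frac{aN_0}h .$$
Therefore
$$J\to\frac\delta{N_0}\begin{pmatrix}h^2\big(1+\delta(1-2h+2h^2)\big)&h(1+\delta h)\\h(1+\delta h)&N_0-\delta^2h^4\end{pmatrix}.$$
This matrix has determinant $\delta^3h^2(1-h)^2/N_0$. Inverting it gives $\mathcal I_{\rm vec}^{-1}=2\delta J^{-1}\to\mathcal V$, which proves part 1.

**Attainment.** Put $v_\beta=1+\|\beta\|^2$. Given $(\beta,Y)$,
$$X^\top Y/\|Y\|\sim N\big(\|Y\|\beta/v_\beta,\ I-\beta\beta^\top/v_\beta\big).$$
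Let
$$\eta_1=\frac{\|Y\|^2}{nv_\beta}-1,\qquad\eta_2=a\|\beta\|^2-1,\qquad\eta_3=\hat h-\mathbb E[\hat h\mid\beta,Y].$$
These variables are centered, uncorrelated, and $O(n^{-1/2})$ in every $L^r$. Their variances, multiplied by $n$, tend to $2$, $2/\gamma$ and $2\gamma+4h(1-h)$. Moreover
$$\hat h=\frac{\|\beta\|^2}{v_\beta}\Big(1+\eta_1-\frac1n\Big)+\eta_3 .$$
The delta method gives, with errors $o(n^{-1/2})$ in $L^2$,
$$\hat\theta_1-\theta_1=\frac{h\eta_1+\eta_3}{h(1-h)}+\eta_2,\qquad\hat\theta_2-\theta_2=\frac{(1-2h)\eta_1-\eta_3}{1-h}.$$
The covariance of the right sides, multiplied by $n$, tends to $\mathcal V$. Rounding each transmitted number to $O(\log p)$ bits does not affect the limit. ∎
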